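# Convergence of codimension-one partitioning by counting cuts

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the convergence theorem of Sullivan, Topcu, McKerns and Owhadi for their CORPUS algorithm, which approximates a probability of failure by applying McDiarmid's bound on the boxes of an adaptive partition. The response function is assumed to be uniformly continuous on a bounded box in $\mathbb{R}^n$; this includes the original setting of a continuous function on a compact box. The proof consists of an elementary estimate on a single box (Proposition 3.1) and one use of the pigeonhole principle (Theorem 4.1). It uses no concentration inequality, and it gives an explicit error bound at every iteration. It also shows that convergence holds for every Borel probability measure on the inputs, although for dependent inputs the approximations need not be upper bounds.

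## 1. INTRODUCTION

In [1], Sullivan, Topcu, McKerns and Owhadi sharpened the certification method of [2], in which McDiarmid's inequality [3] is used to bound the probability $\mu[f\leqslant\theta]$ that a response function $f$ fails to exceed a threshold $\theta$. They apply the inequality separately on each box of a partition $\mathscr{A}$ of the input space, discard the boxes on which $f$ stays above the threshold, and add the results to obtain a bound $\widetilde{\mu_{\mathscr{A}}}[f\leqslant\theta]$. Their CORPUS algorithm refines the partition by halving boxes in the direction to which $f$ is most sensitive. Their main theorem [1, Theorem 4.1] states that the resulting partitions $\mathscr{A}(k)$ satisfy

$$\lim_{k\to\infty}\widetilde{\mu_{\mathscr{A}(k)}}[f\leqslant\theta]=\mu[f\leqslant\theta] \tag{1}$$

when the inputs are independent and $f$ is continuous on a compact box.

The proof in [1], which is the only one that we know of, has several stages. McDiarmid's inequality bounds the error from below. An $\varepsilon$–$\delta$ estimate, involving two auxiliary families of boxes and a supremum of exponentials, bounds it from above [1, Proposition 3.2] and leads to a convergence criterion [1, Corollary 3.3]. The criterion is then verified by showing that the subdiameters of $f$ eventually halve, through a contradiction argument along an infinite sequence of cuts.

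In this paper, we replace these stages by two direct observations about a box on which $f$ can both succeed and fail. First, the error made on the box, in either direction, is at most $\sqrt{2n}$ times the mass of its successful part. Second, if the box is present after $nm$ iterations, then it lies in a box whose most sensitive side has already been halved $m$ times, so $f$ is nearly constant on it. Hence the total error is controlled by the mass of a thin band just above the threshold, and these bands shrink to the empty set.

The closest earlier work is [1] itself. We take from it the inequalities (3) and (4) below, which we reprove, and the idea that a direction that is cut many times controls all the others. What we add are the two-sided estimate on one box, which makes McDiarmid's inequality and independence unnecessary, and the finite count, which removes the infinite sequences of cuts and supplies a rate.

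Sorting boxes into inner, outer and undecided ones is standard in set inversion [4]. Bernard, Cohen, Guyader and Malrieu [5] bound failure probabilities for Lipschitz functions by enclosing the undecided boxes in a band around the threshold, as we do, but their boxes are cubes that are cut in all directions at once. Convergent rules for selecting a single direction are studied in interval optimization by Csendes and Ratz [6]. Cohen and Mirebeau [7] show that a different greedy bisection rule can fail to converge.

## 2. NOTATION AND BACKGROUND

A *box* is a non-empty bounded product $A=A_1\times\cdots\times A_n$ of Borel subsets of $\mathbb{R}$, and $d_j(A):=\sup A_j-\inf A_j$ is its $j$th width. We fix a box $\mathscr{X}$, a Borel probability measure $\mu$ on $\mathscr{X}$ and a threshold $\theta\in\mathbb{R}$, and put $L:=\max_j d_j(\mathscr{X})$. A *rectangular partition* is a finite or countable partition of $\mathscr{X}$ into boxes.

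Let $f\colon\mathscr{X}\to\mathbb{R}$ be bounded and measurable. For a box $A\subseteq\mathscr{X}$, write $\operatorname{diam}[f|A]:=\sup_A f-\inf_A f$. The *McDiarmid subdiameters* and *McDiarmid diameter* of $f$ on $A$ are

$$\begin{aligned}
\mathscr{D}_j[f|A]&:=\sup\{|f(x)-f(y)| : x,y\in A,\ x_i=y_i\text{ for all }i\neq j\},\\
\mathscr{D}[f|A]&:=\Bigl(\sum_{j=1}^n\mathscr{D}_j[f|A]^2\Bigr)^{1/2}.
\end{aligned}\tag{2}$$

One can pass between any two points of $A$, without leaving $A$, by changing one coordinate at a time. Together with the Cauchy–Schwarz inequality, this gives

$$\operatorname{diam}[f|A]\leqslant\sum_{j=1}^n\mathscr{D}_j[f|A]\leqslant\sqrt{n}\,\mathscr{D}[f|A]. \tag{3}$$

Let $\varpi_f(t):=\sup\{|f(x)-f(y)| : x,y\in\mathscr{X},\ \|x-y\|_1\leqslant t\}$ be the modulus of continuity of $f$. The points compared in $\mathscr{D}_j[f|A]$ are at distance at most $d_j(A)$, so

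$$\mathscr{D}_j[f|A]\leqslant\varpi_f(d_j(A)). \tag{4}$$

A uniformly continuous function on $\mathscr{X}$ is automatically bounded, and its modulus of continuity tends to $0$ as $t\to0$.

## 3. PARTITIONING

For a box $A\subseteq\mathscr{X}$ with $\mu(A)>0$, define

$$w(A):=\exp\left(-\frac{2(\mathbb{E}[f|A]-\theta)_+^2}{\mathscr{D}[f|A]^2}\right),$$

where $t_+:=\max\{t,0\}$, $0/0:=0$, and $t/0:=+\infty$ for $t>0$. The quantity studied in [1] is

$$\widetilde{\mu_{\mathscr{A}}}[f\leqslant\theta]:=\sum_{\substack{A\in\mathscr{A}\\ \inf_A f\leqslant\theta}}\mu(A)\,w(A), \tag{5}$$

in which boxes of measure zero are omitted. Call a box $A$ *undecided* if

$$\inf_A f\leqslant\theta<\sup_A f.$$

Only undecided boxes contribute to the error in (5), and their contribution is bounded as follows.

**Proposition 3.1 (error bound).** *Let $f\colon\mathscr{X}\to\mathbb{R}$ be bounded and measurable, and let $\mathscr{A}$ be a rectangular partition. Suppose that $\delta\geqslant0$ and that $\operatorname{diam}[f|A]\leqslant\delta$ for every undecided $A\in\mathscr{A}$. Then*

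$$\bigl|\widetilde{\mu_{\mathscr{A}}}[f\leqslant\theta]-\mu[f\leqslant\theta]\bigr|\leqslant\sqrt{2n}\;\mu[\theta<f\leqslant\theta+\delta]. \tag{6}$$

The proof is given in the Appendix.

**Remark 3.2.** Independence determines the sign of the error. If $\mu$ is a product measure, then so is $\mu(\cdot|A)$, and McDiarmid's inequality [3] is the statement that $\mu[f\leqslant\theta|A]\leqslant w(A)$. Since $w(A)\leqslant1$, the error on an undecided box then lies between $0$ and $\mu(A\cap[f>\theta])$, and (6) improves to

$$0\leqslant\widetilde{\mu_{\mathscr{A}}}[f\leqslant\theta]-\mu[f\leqslant\theta]\leqslant\mu[\theta<f\leqslant\theta+\delta].$$

This remark is not used in the proof of convergence.

## 4. CODIMENSION-ONE PARTITIONING ALGORITHMS

In the terminology above, the algorithm of [1] reads as follows.

**CORPUS Algorithm.** Start from any rectangular partition $\mathscr{A}(0)$. To obtain $\mathscr{A}(k+1)$, treat each $A\in\mathscr{A}(k)$ in one of two ways.

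1. If $A$ is not undecided, keep it.
2. If $A$ is undecided, choose any $j$ that maximizes $\mathscr{D}_j[f|A]$, and replace $A$ by the two boxes into which it is cut by the hyperplane $x_j=\frac12(\inf A_j+\sup A_j)$.

Either of the two boxes may receive the points on the hyperplane. If no undecided box remains, then the sequence of partitions is constant from that point on.

**Theorem 4.1.** *Let $\mathscr{X}\subseteq\mathbb{R}^n$ be a bounded box, let $\mu$ be any Borel probability measure on $\mathscr{X}$, and let $f\colon\mathscr{X}\to\mathbb{R}$ be uniformly continuous (for example, continuous with $\mathscr{X}$ compact). Put*

$$\delta_k:=n\,\varpi_f\bigl(2^{-\lfloor k/n\rfloor}L\bigr).$$

*Then, for every initial rectangular partition, every way of breaking ties and every $k\geqslant0$, the CORPUS partitions satisfy*

$$\bigl|\widetilde{\mu_{\mathscr{A}(k)}}[f\leqslant\theta]-\mu[f\leqslant\theta]\bigr|\leqslant\sqrt{2n}\;\mu[\theta<f\leqslant\theta+\delta_k]. \tag{7}$$

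*The right-hand side tends to zero as $k\to\infty$, and so (1) holds.*

The proof is also in the Appendix. Note that $\mu$ may have atoms and that the level set $[f=\theta]$ may have positive measure. If $f$ is $K$-Lipschitz for the $\ell^1$ norm and $\mu[\theta<f\leqslant\theta+t]\leqslant Mt$ for all $t>0$, then the error in (7) is at most $\sqrt2\,n^{3/2}MKL\,2^{-\lfloor k/n\rfloor}$.

**Remark 4.2.** The proof uses the position of a cut only through the fact that it reduces the width by a factor of at least two. If every cut leaves both pieces with at most $\rho$ times the width of their parent in the direction of the cut, for a fixed $\rho<1$, then the theorem holds with $\rho^{\lfloor k/n\rfloor}$ in place of $2^{-\lfloor k/n\rfloor}$. This covers the barycentric variant of [1, Remark 4.2], whose hypothesis gives $\rho=1-C(\mu)$.

**Example 4.3 (dependent inputs).** Let $\mathscr{X}=[0,1]^n$ with $n\geqslant2$, let $f(x)=x_1+\cdots+x_n$ and $\theta=0$, and let $\mu$ give mass $\frac12$ to each of $(0,\ldots,0)$ and $(1,\ldots,1)$. For the partition $\{\mathscr{X}\}$, the sum (5) equals $e^{-n/2}$, which is less than $\mu[f\leqslant0]=\frac12$. Thus, without independence, the approximations converge but need not be conservative.

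Two phrases in [1] could be read more broadly than they are used in the proof there. The next example shows that (1) is false under either broader reading, so Theorem 4.1 loses nothing by excluding them.

**Example 4.4 (the hypotheses).** (a) Theorem 4.1 of [1] is worded for a bounded domain and a continuous function. The standing assumption of its section is that the domain is compact, and its proof uses uniform continuity. To see that mere continuity on a bounded domain is not enough, take

$$\mathscr{X}=[0,1]\times(0,1],\qquad f(x)=x_1+\sin(x_1/x_2),\qquad\theta=0,$$

with $\mu$ uniform and $\mathscr{A}(0)=\{\mathscr{X}\}$.

Let $A=I\times(0,1]$, where $I\subseteq[0,1]$ is an interval of positive length. Then $\mathscr{D}_2[f|A]=2$. For small $x_2$, there are $s<t$ in $I$ with $\sin(s/x_2)=-1$ and $\sin(t/x_2)=1$, so $A$ is undecided and $\mathscr{D}_1[f|A]>2$. Hence CORPUS always cuts in the first direction, and all its boxes have this form. Since $f\leqslant2$ and $\mathscr{D}[f|A]^2\geqslant8$, each has $w(A)\geqslant e^{-1}$. On the other hand, failure with $x_1>0$ requires $x_2<x_1/\pi$. Therefore, for every $k$,

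$$\mu[f\leqslant0]\leqslant\frac1{2\pi}<e^{-1}\leqslant\widetilde{\mu_{\mathscr{A}(k)}}[f\leqslant0].$$

(b) The cutting point is introduced in [1] as the geometric center of the box, and is treated in the proof there as its midpoint. The two agree for products of intervals. For other boxes, the Lebesgue centroid cannot be substituted for the midpoint. Take $\mathscr{X}=[0,2]$, $f(x)=x$ and $\theta=1$, let $\mu$ be the unit mass at $2$, and let $[0,1]\cup\{2\}$ be one of the initial boxes. Cuts through centroids never separate $1$ from $2$. The box containing them thus stays undecided with $w\geqslant e^{-2}$, whereas $\mu[f\leqslant1]=0$.

## 5. CONCLUSIONS

For a uniformly continuous response on a bounded box, the convergence of CORPUS follows from one estimate on an undecided box and a count of the directions in which that box and its ancestors are cut. Concentration of measure, and with it the independence of the inputs, serves only to make the approximations upper bounds. The estimate (7) is in terms of the number of iterations and assumes exact masses, means and subdiameters; we have not addressed the number of boxes or the sampling errors treated in [1, Section 5].

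## APPENDIX A: PROOFS

*Proof of Proposition 3.1.* We compare (5) with $\mu[f\leqslant\theta]=\sum_{A\in\mathscr{A}}\mu(A\cap[f\leqslant\theta])$ term by term. A box with $\inf_A f>\theta$ or $\mu(A)=0$ contributes $0$ to both sums. Any other box with $\sup_A f\leqslant\theta$ has $w(A)=1$ and contributes $\mu(A)$ to both.

Now let $A$ be undecided with $\mu(A)>0$, and put $q:=\mu[f>\theta|A]$. Since $f$ is not constant on $A$, (3) shows that $\mathscr{D}[f|A]>0$. Since $\inf_A f\leqslant\theta$, we have $f-\theta\leqslant\operatorname{diam}[f|A]\,\mathbb{1}_{[f>\theta]}$ on $A$. Averaging and using (3),

$$(\mathbb{E}[f|A]-\theta)_+\leqslant q\operatorname{diam}[f|A]\leqslant q\sqrt n\,\mathscr{D}[f|A].$$

As $1-e^{-t^2}\leqslant\min\{1,t^2\}\leqslant t$ for $t\geqslant0$, it follows that

$$w(A)\geqslant e^{-2nq^2}\geqslant1-\sqrt{2n}\,q.$$

Thus $w(A)$ and $\mu[f\leqslant\theta|A]=1-q$ both lie in $[1-\sqrt{2n}\,q,\,1]$, and so

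$$\bigl|\mu(A)w(A)-\mu(A\cap[f\leqslant\theta])\bigr|\leqslant\sqrt{2n}\;\mu(A\cap[f>\theta]).$$

Finally, $f\leqslant\inf_A f+\delta\leqslant\theta+\delta$ on $A$, so the disjoint sets $A\cap[f>\theta]$ all lie in $[\theta<f\leqslant\theta+\delta]$. Summing over the undecided boxes gives (6). $\square$

*Proof of Theorem 4.1.* Let $A\in\mathscr{A}(k)$ be undecided, and put $m:=\lfloor k/n\rfloor$. For $i=0,\ldots,k$, the box of $\mathscr{A}(i)$ that contains $A$ is also undecided, so the algorithm cuts it. Since $k+1>nm$, some direction $j$ is used in at least $m+1$ of these $k+1$ cuts.

Let $B\supseteq A$ be the box that receives the last of these cuts in direction $j$. The earlier ones ensure that $d_j(B)\leqslant2^{-m}L$. Moreover, $\mathscr{D}_j[f|B]$ is the largest subdiameter on $B$, because the algorithm chose $j$. By (3) and (4),

$$\operatorname{diam}[f|A]\leqslant\operatorname{diam}[f|B]\leqslant n\,\mathscr{D}_j[f|B]\leqslant n\,\varpi_f(2^{-m}L)=\delta_k.$$

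Proposition 3.1 now gives (7). By uniform continuity, $\delta_k$ decreases to $0$. Hence the sets $[\theta<f\leqslant\theta+\delta_k]$ decrease to the empty set, and their measures tend to zero. $\square$

## REFERENCES

1. Sullivan TJ, Topcu U, McKerns M, Owhadi H. Uncertainty quantification via codimension-one partitioning. *International Journal for Numerical Methods in Engineering* 2011; **85**(12):1499–1521.
2. Lucas LJ, Owhadi H, Ortiz M. Rigorous verification, validation, uncertainty quantification and certification through concentration-of-measure inequalities. *Computer Methods in Applied Mechanics and Engineering* 2008; **197**(51–52):4591–4609.
3. McDiarmid C. On the method of bounded differences. *Surveys in Combinatorics, 1989*. London Mathematical Society Lecture Note Series, vol. 141. Cambridge University Press: Cambridge, 1989; 148–188.
4. Jaulin L, Walter E. Set inversion via interval analysis for nonlinear bounded-error estimation. *Automatica* 1993; **29**(4):1053–1064.
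5. Bernard L, Cohen A, Guyader A, Malrieu F. Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369, 2021.
6. Csendes T, Ratz D. Subdivision direction selection in interval methods for global optimization. *SIAM Journal on Numerical Analysis* 1997; **34**(3):922–938.
7. Cohen A, Mirebeau J-M. Adaptive and anisotropic piecewise polynomial approximation. arXiv:1101.1587, 2011.
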